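# THE BAYES-OPTIMAL ADVERSARIAL RISK OF DETERMINISTIC TEST-TIME ADAPTATION IS UNCOMPUTABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A test-time adaptive defense sees a batch of attacked inputs before it labels any of them. We ask for the smallest Bayesian adversarial error that a deterministic defense can reach, over all batch sizes, when the attacker knows the defense and perturbs the whole batch. We prove that no algorithm approximates this number to a requested accuracy. This holds for the 0-1 loss with four classes, a finite input set with $\ell_\infty$ attacks inside that set, a finite prior, and any fixed number of training examples. Consequently, no computable family of lower bounds always converges to the optimum, and no computable function bounds the batch size needed to approach it. We also give a problem on which a defense for two inputs beats, by a fixed margin, every defense that adapts at most $cm$ bits to a batch of size $m$, for some $c>0$. The proof forces a good defense to arrange its batch into a graph and rewards it for cycles that the attacker cannot control.

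## 1 INTRODUCTION

*Test-Time Adaptation for Better Adversarial Robustness* (TTAR) argues that Bayes-optimal robustness requires adapting the model to the test data. It calculates an adaptive estimator in a linear model. For classification, it notes that the optimum is hard to calculate and substitutes self-supervised fine-tuning, evaluated against an attacker who anticipates the adaptation. This leaves two questions. What is the Bayes-optimal risk against that attacker? Does fine-tuning on a large batch approach it?

For classifiers that label one input at a time, optimal adversarial risks are described by optimal transport and packing problems. On a finite input set they can be computed, so one can tell how far a defense is from optimal. We show that no such description exists for deterministic adaptation under a prior.

The obstruction comes from cycles. Suppose the attacker controls one bit $u_i$ in each of two inputs. If prediction $i$ is $u_i$, the attacker makes both predictions wrong. If both predictions are $u_1+u_2 \pmod 2$, the attacker still controls each separately, but for half of the label pairs it cannot make both wrong. A suitable prior forces each prediction to be sensitive to its own input, and the best defense then creates as many prescribed cycles as it can. This optimization is rich enough to encode the halting problem.

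Our results, for deterministic defenses on finite four-class problems, are the following.

1. The Bayes-optimal adversarial risk over all batch sizes cannot be computed, even as a limit of lower bounds.
2. The batch size needed to come within $\delta$ of it has no bound computable from the problem and $\delta$.
3. On some problems, approaching the optimum requires the number of adapted bits to grow linearly with the batch size.

## 2 RELATED WORK

**Optimal Adversarial Risk.** Bhagoji et al. (2019) express the optimal binary risk through optimal transport. García Trillos et al. (2023) and Dai et al. (2023) treat randomized multiclass classifiers. Zhang et al. (2026) describe deterministic and randomized optima on countable supports by integral and fractional packings. These results concern one test input at a time.

**Test-time Adaptation.** Chen et al. (2021) separate transductive from inductive robust learning. Chen et al. (2022) formalize attacks on the whole batch, and they and Croce et al. (2022) find that many reported gains largely disappear under such attacks. Our model combines the Bayesian viewpoint of TTAR with its batch attack, Eqn (12) there. To our knowledge, the computability of the resulting optimum has not been studied.

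**Undecidability.** Gourdeau et al. (2024) study computable robust learning of infinite hypothesis classes, and Li (2023) proves undecidability of network coding. We reduce from the subgroup tests of Bowen et al. (2024a;b), which build on MIP\* = RE (Ji et al., 2020).

**Proof Techniques.** We use the polynomial Freiman–Ruzsa theorem (Gowers et al., 2025) within the linearity argument of Samorodnitsky (2007). Step 2 of Appendix A.4 is in the spirit of direct-product testing (Impagliazzo et al., 2012) and uses the three-part characterization of ultrafilters (Galvin & Horn, 1970). The use of cycles was suggested by the causal loops that arise in products of processes (Jia & Sakharwade, 2018).

## 3 THEORY OF TEST-TIME ADAPTATION

**Definition 3.1** (Bayesian Problem)**.** *A problem consists of a finite input set $\mathcal X\subseteq\{0,1,2\}^N$, finitely many distributions $P_\theta$ on $\mathcal X\times\{0,1,2,3\}$, called hypotheses, and a prior $\lambda$ on them. All probabilities are rational. The attacker may move $x$ to any point of*
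$$U(x)=\{x'\in\mathcal X:\|x'-x\|_\infty\le1\}.$$

**Definition 3.2** (Bayes-optimal Adaptive Risk)**.** *A defense with batch size $m$ is a map $F:\mathcal X^m\to\{0,1,2,3\}^m$. Its risk is*
$$R(F)=\sum_\theta\lambda_\theta\,\mathbb E_{(x_i,y_i)_i\sim P_\theta^m}\ \max_{x^\star\in\prod_iU(x_i)}\ \frac1m\sum_{i=1}^m\mathbf 1[F_i(x^\star)\ne y_i].$$
*Let $R_m=\min_FR(F)$ and $R_\infty=\inf_mR_m$. If $F$ may be chosen after seeing $n$ independent training examples from $P_\theta$, write $R^{(n)}_m$ and $R^{(n)}_\infty$.*

**Remarks.** $R_1$ is the optimal risk of a static classifier. Running defenses side by side shows that $mR_m$ is subadditive, so $R_m\to R_\infty$. The risk $R_m^{(n)}$ is the average of $R_m$ over the posteriors, and it is computable by exhaustive search. Random coins that the attacker can see do not lower these risks.

**Theorem 3.1** (Uncomputability)**.** *Fix $n\ge0$. No algorithm, given a problem, lists rational numbers whose supremum is $R_\infty^{(n)}$. In particular:*

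1. *No algorithm, given a problem and a rational $\delta>0$, computes $R^{(n)}_\infty$ within $\delta$.*
2. *No computable function $B$ of the problem and $\delta$ always satisfies $\min_{m\le B}R^{(n)}_m\le R^{(n)}_\infty+\delta$.*
3. *It is undecidable, given a problem and a rational $t$, whether $R^{(n)}_\infty<t$.*

**Remarks.** Upper bounds converging to the optimum come from enumerating defenses. The theorem says that every sound algorithmic method for certifying limits on adaptation leaves a positive gap on some problem. This includes hierarchies of linear programs, semidefinite programs and transport problems.

**Definition 3.3** (Adapted Bits)**.** *A defense adapts $b$ bits if $F_i(x)=f_{j(x),i}(x_i)$ for fixed classifiers $f_{j,i}$ and an arbitrary map $j:\mathcal X^m\to\{0,1\}^b$.*

**Theorem 3.2** (Limits of Fine-tuning)**.** *There are a problem and $c>0$ such that, for every $m$, every defense with batch size $m$ that adapts at most $cm$ bits has risk at least $R_2+c$.*

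**Remarks.** Definition 3.3 covers any procedure that fits $b$ bits of parameters to the batch and then applies the fitted model to each input. The self-supervised loss, optimizer and starting point are arbitrary. On this problem, offline fine-tuning of a fixed-size, finite-precision model stays a fixed distance from the optimum as the batch grows.

## 4 METHODOLOGY

We reduce the halting problem to a question about cycles, and then turn that question into a classification problem.

### 4.1 LOOP SYSTEMS

A *loop system* has a finite alphabet $\Sigma$, a nonempty finite set $K$ of colors, and a nonempty finite set $C_\kappa$ of nonempty words for each $\kappa\in K$.

Interpret each letter $\sigma$ as a partial map $\pi_\sigma$ on $[m]$. A word $\sigma_1\cdots\sigma_\ell$ *closes at $i$* if the walk $i_1=i$, $i_{h+1}=\pi_{\sigma_h}(i_h)$ is defined, the points $i_1,\dots,i_\ell$ are distinct, and $i_{\ell+1}=i$. A point is *satisfied* if, for some $\kappa$, every word of $C_\kappa$ closes at it.

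The system is *solvable* if permutations of some nonempty finite set satisfy every point. It is *nearly solvable* if partial maps can satisfy a fraction of the points arbitrarily close to one.

**Proposition 4.1.** *From a Turing machine one can compute a loop system that is solvable if the machine halts and is not nearly solvable otherwise.*

### 4.2 HYPOTHESES AS TESTS

Fix a loop system, and let $q\ge2$ bound its word lengths. Define the following finite objects.

- A *datum* is $d=(u^1,\dots,u^q,s)\in D=\mathbb F_2^q\times[4]$.
- A *state* is $a=(\kappa,(d^\sigma)_{\sigma\in\Sigma})\in A=K\times D^\Sigma$. Write $d^\sigma=(u^{\sigma,1},\dots,u^{\sigma,q},s^\sigma)$.
- A *query* is any map $\tau:D\times A\to\{1,2,3\}$. Let $T$ be the set of queries and $p=1/|T|$. A Boolean function $\beta$ gives the query $1+\beta$, with values in $\{1,2\}$.
- An *attacked input* is $z=(d,\tau,r)\in Z=D\times T\times\{0,1\}$.

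For a batch, the same letters denote arrays indexed by $[m]$. A solution of the loop system, with a valid color $\kappa_i$ at each point, gives the *intended defense*
$$F_i(z)=\tau_i(d_i,a_i),\qquad a_i=\big(\kappa_i,(d_{\pi_\sigma(i)})_\sigma\big).\tag{1}$$

A *test* consists of a map $g$ on $Z$ and a label pair $(c^+,c^-)$ for each value of $g$. We say that it *protects* $g(z)$. Its hypothesis is sampled as follows. Draw a uniform $z\in Z$ and a fair sign $\xi$. The label is $c^-$ if $\xi=1$ and $c^+$ otherwise. The clean input is a new point, named by the test and $g(z)$, which may be moved to any $z'\in Z$ with $g(z')=g(z)$.

All clean inputs will be new points of this kind. Put distance 1 between a clean input and its allowed targets, and distance 2 between all other distinct points. Mapping each point to its vector of distances embeds this metric isometrically in $(\{0,1,2\}^N,\ell_\infty)$, as Definition 3.1 requires.

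We may assume that the attacker always moves into $Z$. It is free to do so, and the defender can replace an unmoved input by a fixed allowed target. Thus we consider defenses on $Z^m$.

The *fiber* of a batch is the set of batches with the same protected array. Its *score* is the array
$$e_i(z)=\mathbf 1[F_i(z)=c_i^+]-\mathbf 1[F_i(z)=c_i^-].$$
The number of correct predictions is $M(z)-\frac12\langle\xi,e(z)\rangle$, where $M(z)$ is its mean over the signs. Define
$$\Delta(z)=2M(z)-\mathbb E_\xi\min_{z'\in\mathrm{fiber}(z)}\big(2M(z')-\langle\xi,e(z')\rangle\big).$$
Taking $z'=z$ shows that $\Delta(z)\ge0$. Write $\mathrm{width}(V)=\mathbb E_\xi\max_{v\in V}\langle\xi,v\rangle$. If $M$ is constant on a subset $G'$ of a fiber and $z\in G'$, then
$$\mathrm{width}(e(G'))\le\Delta(z),\tag{2}$$
with equality when $G'$ is the whole fiber.

To cancel $M$ from the risk, give each test a *companion* hypothesis with three times its weight. The companion draws a uniform $z$, allows only the target $z$, and assigns label $y$ with probability $(1-P(y\mid g(z)))/3$. Here $P(\cdot\mid g(z))$ is the label distribution of the test. A test of weight one and its companion then have total weighted error
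$$3+\mathbb E\Delta(z)/(2m),\qquad z\text{ uniform on }Z^m.$$

### 4.3 THE CLASSIFICATION PROBLEM

*Scoring $c$* means using the label pair $(c,0)$. Positions that are not mentioned use $(0,0)$ and have score zero.

**Consistency Tests.** Each of the following has weight $\Lambda$, a positive integer.

- **C1.** For each $c\in\{1,2,3\}$, protect $(d,\tau)$ and score $c$ everywhere.
- **C2.** For each such $c$, protect $(d,r)$, and also $\tau$ where $r=1$. Score $c$ where $r=1$.
- **C3.** For each such $c$ and distinct queries $\tau',\tau''$, protect $d$ and the query with $\tau',\tau''$ identified. Score $c$ where the query is one of these two and $\tau'(d,\cdot)^{-1}(c)=\tau''(d,\cdot)^{-1}(c)$.
- **C4.** For each pair $(\beta,\gamma)$ below, protect $(\gamma(d),\tau)$ and score 2 where the query is $1+\beta$. Take $\beta(a)=\gamma(d^\sigma)$ for every $\sigma$ and every Boolean $\gamma$ on $D$. Also take $\beta$ to be the indicator of each color, with $\gamma$ constant.

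Add one more hypothesis of weight $\Lambda$. It draws a uniform $z$, allows only the target $z$, and draws the label uniformly from the range of $\tau(d,\cdot)$. Its error is a constant plus $\mathbb E\Delta_0/(2m)$, where each prediction outside its range contributes $2/|\text{range}|$ to $\Delta_0$. Let $\Phi$ be $\Delta_0$ plus the sum of $\Delta$ over C1–C4.

**Loop Tests.** For each $\kappa$ and $w=\sigma_1\cdots\sigma_\ell\in C_\kappa$, define queries $\tau^{(h)}=1+\beta_h$ for $h\in[\ell]$ by
$$\beta_h(d,a)=u^h+\mathbf 1[h>1\text{ or }a\text{ has color }\kappa]\,u^{\sigma_h,h+1}\pmod 2.$$
The index $h+1$ is cyclic in $[\ell]$. At a position with query $\tau^{(h)}$, protect everything except $u^h$ and use the label pair $(2,1)$. Elsewhere protect everything. Give this test weight $\alpha_{\kappa,w}=p^{-\ell}/|C_\kappa|$, and put
$$\Psi=\sum_{\kappa,w}\alpha_{\kappa,w}\Delta_{\kappa,w},\qquad\Gamma=\sum_{\kappa,w}\alpha_{\kappa,w}\,|w|\,p.$$

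Dividing all weights by their sum $W_\Lambda$ gives a prior, and hence a problem $\mathcal P_\Lambda$. For a computable rational $b_\Lambda$,
$$R(F)=b_\Lambda+\frac{\mathbb E[\Lambda\Phi+\Psi]}{2mW_\Lambda}.\tag{3}$$
Set $t_\Lambda=b_\Lambda+(\Gamma-1)/(2W_\Lambda)$.

**Proposition 4.2.**
*(i) If the loop system has a solution on $m$ points, then $R_m(\mathcal P_\Lambda)\le t_\Lambda$ for every $\Lambda$.*
*(ii) If $R_\infty(\mathcal P_\Lambda)\le t_\Lambda$ for every $\Lambda$, then the loop system is nearly solvable.*

## 5 CONCLUSION

Against a white-box attacker, the Bayes-optimal risk of deterministic test-time adaptation is uncomputable on finite four-class problems. Fine-tuning a bounded number of bits on a large batch need not approach it.

The problems are constructed for the proof, and the accuracy $\delta$ is part of the input. We do not rule out approximation to a fixed accuracy, or formulas for particular statistical models. The results do not cover fewer than four classes, convex losses, or defenses with secret randomness.

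# A PROOFS OF THEOREMS

## A.1 PRELIMINARY: CITED RESULTS AND A MATRIX LEMMA

Entropies are in bits.

**Lemma A.1** (Bowen et al., 2024a;b)**.** *From a Turing machine one can compute a finite set $\mathcal W$ of words in a finitely generated free group and a family $\mathcal K$ of subsets of $\mathcal W$ with the following property. In an action on a nonempty finite set, call $i$ accepted if $\{w\in\mathcal W:w\text{ fixes }i\}\in\mathcal K$. If the machine halts, some action has every point accepted. Otherwise the supremum of the accepted fraction is less than one.*

This is their reduction to subgroup tests, with the finitely many challenges of positive probability joined by conjunction.

**Lemma A.2** (Balog–Szemerédi–Gowers, see Tao & Vu, 2006, combined with Gowers et al., 2025)**.** *There is an absolute constant $C$ with the following property. Suppose $B\subseteq\mathbb F_2^N$ has at least $|B|^3/k$ solutions of $b_1+b_2=b_3+b_4$, where $k\ge2$. Then a coset of a subgroup of size at most $|B|$ contains at least $k^{-C}|B|$ points of $B$.*

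**Lemma A.3** (Marton, 1986)**.** *A distribution on a product of $m$ finite sets, with entropy $\delta$ below the maximum, can be coupled to the uniform distribution with expected Hamming distance at most $\sqrt{m\delta}$.*

We also use the Blum–Luby–Rubinfeld test (Bellare et al., 1996). If $f:\mathbb F_2^m\to\mathbb F_2$ satisfies $f(x)+f(y)=f(x+y)$ with probability at least $1-\eta$, then $f$ is $\eta$-close to a linear function.

Asymptotic statements refer to sequences with $m\to\infty$. For a partial map $\pi$, define the matrix $L_\pi$ by $(L_\pi u)_i=u_{\pi(i)}$, with value zero where $\pi$ is undefined.

**Lemma A.4.** *Let $L$ be an $m\times m$ matrix over $\mathbb F_2$. For $s\in[4]^m$, put $S_c=\{j:s_j=c\}$ and*
$$\rho(s)=\min_{S'_1\sqcup\dots\sqcup S'_4=[m]}\ \sum_c\operatorname{rank}L[S'_c,[m]\setminus S_c].$$
*If $\mathbb E\rho(s)=o(m)$ for uniform $s$, then $\operatorname{rank}(L-L_\pi)=o(m)$ for some partial map $\pi$.*

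*Proof.* Select each row independently with probability $\delta$, where $\delta\to0$ and $\mathbb E\rho/\delta=o(m)$. Let $V$ be the span of the selected rows.

In a matrix of rank $k$, the expected number of rows outside the span of the selected rows is at most $k/\delta$. Indeed, scan the rows in order. Each row outside the current span increases its dimension with probability $\delta$.

Say that $S$ *supports* $v$ if $v\in V+\mathbb F_2^S$. Apply the preceding estimate to the four submatrices. We can fix $V$ of dimension $o(m)$ such that, for a $1-o(1)$ fraction of pairs $(i,s)$, some $S_c$ supports the row $L_i$. Choose $\eta\to0$ so slowly that $\eta^{-2}\dim V=o(m)$ and all but $o(m)$ rows have failure probability at most $\eta$.

Call $v$ *light* if a uniform subset $S$ and its complement both support $v$ with probability at least $\eta$. Consider a row $L_i$ with failure probability at most $\eta$. If it is light, leave $\pi(i)$ undefined.

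Otherwise let $f(S)$ indicate that $S$ supports $L_i$. Two independent uniform subsets $S,S'$ form a uniform partition into four parts. With probability at least $1-4\eta$, some part supports $L_i$, and none of the three bipartitions given by $S,S',S\triangle S'$ has both sides supporting it. In that event,
$$f(S)+f(S')=f(S\triangle S')\pmod 2,\qquad f(S)\ne f([m]\setminus S).$$
So $f$ is $4\eta$-close to a nonzero linear function. Let $\pi(i)=j$ be a coordinate on which that function depends.

Since $f$ is monotone, with probability at least $1-8\eta$ the set $S\cup\{j\}$ supports $L_i$ and $S\setminus\{j\}$ does not. Then $S\setminus\{j\}$ supports $L_i$ plus the $j$-th unit vector. This sum is therefore light.

Thus all but $o(m)$ rows of $L-L_\pi$ are light. For every $S$, the space
$$(V+\mathbb F_2^S)\cap(V+\mathbb F_2^{[m]\setminus S})$$
has dimension at most $2\dim V$. The sum of $\lceil\eta^{-2}\rceil$ independently sampled such spaces has dimension $o(m)$ and misses each light vector with probability $o(1)$. Some outcome contains all but $o(m)$ rows. ∎

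## A.2 PROOF OF PROPOSITION 4.1

Apply Lemma A.1, with words acting from left to right. If $\mathcal K$ is empty, the machine does not halt, and we output one color with the words $\sigma$ and $\sigma\sigma$. Otherwise let $\ell\ge3$ bound the word lengths in $\mathcal W$.

Use a letter $o$, letters $\sigma,\bar\sigma$ for each generator and its inverse, and a letter $b_w$ for each $w\in\mathcal W$. Let $\tilde w$ be $w$ padded with $o$ to length $\ell$. The colors are the sets $\kappa\in\mathcal K$. The set $C_\kappa$ contains:

- $o^\ell$, and $\sigma\bar\sigma o^{\ell-2}$ and $\sigma o\bar\sigma o^{\ell-3}$ for every generator;
- $\tilde w$ for $w\in\kappa$;
- $b_w\tilde w$ for $w\in\mathcal W\setminus\kappa$.

Suppose an action on $\Omega$ accepts every point. On $\Omega\times\mathbb Z_\ell$, let $o,\sigma,\bar\sigma$ add one to the second coordinate and act on the first by the identity, the generator and its inverse. Let $b_w$ act by $w^{-1}$ on the first coordinate alone. Every point is then satisfied.

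Conversely, suppose partial maps satisfy a $1-o(1)$ fraction of the points. The first group of words shows that $\pi_o,\pi_\sigma,\pi_{\bar\sigma}$ are defined and injective outside $o(m)$ points. Change them at $o(m)$ points into permutations. This changes the walk of each fixed word in these letters for only $o(m)$ starting points.

Write $\approx$ for agreement outside $o(m)$ points. We have
$$\pi_o^\ell\approx\mathrm{id},\qquad\pi_\sigma\pi_{\bar\sigma}\approx\pi_o^2,\qquad\pi_\sigma\pi_o\pi_{\bar\sigma}\approx\pi_o^3.$$
Hence $\pi_\sigma\pi_o\approx\pi_o\pi_\sigma$. Let the generator $\sigma$ act by $\pi_\sigma\pi_o^{-1}$. Then each $w$ agrees with $\tilde w$ outside $o(m)$ points.

Outside $o(m)$ exceptions, if $\tilde w$ closes at $i$, then $w$ fixes $i$. If $b_w\tilde w$ closes at $i$, then $w$ maps a different point to $i$, so it does not fix $i$. The accepted fraction tends to one, and the machine halts. ∎

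## A.3 PROOF OF PROPOSITION 4.2(i)

The intended defense (1) always predicts within the required range. In each consistency test, both $M$ and $e$ are constant on fibers. Thus $\Phi=0$.

Consider a loop test $(\kappa,w)$ of length $\ell$. Let $I$ be the set of positions whose query is some $\tau^{(h)}$. Each $i\in I$ has one unprotected bit, which we call $v_i$. Draw an edge from a position $i$ with query $\tau^{(h)}$ to $j=\pi_{\sigma_h}(i)$ if $j$ has query $\tau^{(h+1)}$. When $h=1$, also require $\kappa_i=\kappa$.

On a fiber, the output bit at $i$ is a constant plus $v_i+v_j$ if $i\to j$. It is a constant plus $v_i$ if $i$ has no outgoing edge.

Out-degrees are at most one, so the directed cycles are disjoint. Let $\nu$ be their number. A vector in the kernel of this linear system is constant on each component containing a cycle and zero on the others. The rank is therefore
$$|I|-\nu,\tag{4}$$
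and the image is described by one parity constraint per cycle. This description also holds for partial maps.

Random signs violate each constraint with probability $1/2$, and a violation costs 2 in correlation. Since $M$ is constant on the fiber, (2) gives $\Delta=|I|-\nu$.

In a solution, $w$ closes at every point of color $\kappa$. Thus $\mathbb E|I|=\ell pm$ and $\mathbb E\nu=p^\ell\,|\{i:\kappa_i=\kappa\}|$. Summing gives $\mathbb E\Psi=(\Gamma-1)m$, and (3) gives risk $t_\Lambda$. ∎

## A.4 PROOF OF PROPOSITION 4.2(ii)

By (3), there is a sequence of defenses with $\Lambda,m\to\infty$ and
$$\mathbb E[\Lambda\Phi+\Psi]\le(\Gamma-1+o(1))m.\tag{5}$$
The set $Z$ and the number of tests stay fixed along this sequence.

Call $G\subseteq Z^m$ *dense* if $|G|\ge2^{-o(m)}|Z|^m$. To *shrink* $G$ is to replace it by a dense subset. From now on $z$ is uniform on the current $G$, so its entropy is within $o(m)$ of the maximum. We use four facts.

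- **F1.** If $H(B\mid W)=o(m)$, we can shrink $G$ so that $B$ is a function of $W$. Indeed, the most likely value is correct with probability at least $2^{-H(B\mid W)}$. By Markov's inequality, we can also make a nonnegative quantity of mean $o(m)$ uniformly $o(m)$.
- **F2.** Changing $o(m)$ entries of an array in expectation changes any conditional entropy involving it by $o(m)$. This follows from Fano's inequality.
- **F3.** Let $V,W$ be disjoint groups of component arrays of $z$. Lemma A.3, applied given $V$, yields a uniform $W^*$ independent of $V$ at expected distance $o(m)$ from $W$.
- **F4.** For any random variables, $H(B\mid C)\le H(B\mid C,V)+H(B\mid C,W)+I(V;W\mid C)$.

**Step 1: Exact consistency on a dense set.** The nonnegative variable $\Lambda\Phi+\Psi$ is at most its mean plus one on an $\Omega(1/m)$ fraction of $Z^m$. So there is a dense $G$ on which
$$\Phi=o(m),\qquad\Psi\le(\Gamma-1+o(1))m.\tag{6}$$
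Each $M$ takes at most $2m+1$ values. Shrink $G$ so that all of them are constant. Then (2) applies to the intersection of $G$ with any fiber.

Consider the score arrays of a consistency test on such an intersection. If the binary arrays $\mathbf 1[e\ge1]$, or the arrays $\mathbf 1[e\ge0]$, shatter $k$ coordinates, then the width is at least $k/2$. Both families therefore have VC dimension $o(m)$. By the Sauer–Shelah lemma there are only $2^{o(m)}$ score arrays per fiber.

Using F1, shrink $G$ so that in every consistency test the score is a function of the protected array.

**Step 2: Every position has a state.** Write $O=F(z)$. By C1, $O$ is a function of $(d,\tau)$. For $S\subseteq[m]$, put
$$\chi(S)=H(O_S\mid d,\tau_S).$$
Apply C2 and replace $r$ by a uniform array independent of $(d,\tau)$, using F2 and F3. This gives $\mathbb E\chi(S)=o(m)$ for a uniform subset $S$.

Given $d$, the entropy of $\tau$ is within $o(m)$ of its maximum. Thus $I(\tau_S;\tau_{S'}\mid d,\tau_{S\cap S'})=o(m)$ uniformly in $S,S'$, and F4 gives
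$$\chi(S\cap S')\le\chi(S)+\chi(S')+o(m).$$
For the intersection $S$ of $k$ independent uniform subsets, it follows that $\mathbb E\chi(S)\le k\cdot o(m)$. The chain rule also gives
$$\mathbb E\chi(S)\ge2^{-k}\sum_i\mathbb E_S\,H\big(O_i\mid d,\tau_i,\tau_{S\setminus\{i\}},O_{S\setminus\{i\}}\big).$$
Let $k\to\infty$ slowly. We can fix $S$ of size $o(m)$ such that $J=(\tau_S,O_S)$ satisfies $\sum_iH(O_i\mid d,\tau_i,J)=o(m)$.

Guessing each $O_i$ from $(d,\tau_i,J)$ then makes $o(m)$ errors in expectation. Shrink $G$ so that the number of errors is uniformly $o(m)$, and then so that $J$ is constant. We obtain tables $f_i:T\to\{0,1,2,3\}$, depending only on the array $d$, such that $O_i=f_i(\tau_i)$ outside $o(m)$ positions.

We claim that, in expectation, all but $o(m)$ tables have both of these properties:

(a) $f_i(\tau')$ lies in the range of $\tau'(d_i,\cdot)$ for every query $\tau'$.

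(b) For $c\in\{1,2,3\}$, whether $f_i(\tau')=c$ depends only on the set $\tau'(d_i,\cdot)^{-1}(c)$.

Let $\tau^*$ be uniform, independent of $d$, and close to $\tau$. A table violating (a) does so at $\tau_i^*$ with probability at least $p$. Since $\Delta_0=o(m)$, this proves the claim for (a).

For (b), fix $c,\tau',\tau''$, and let $V=V(d)$ be the set of positions where they witness a violation. At a position of $V$ with one of these queries, the score in C3 reveals which query it is, apart from $o(m)$ errors. So these choices have entropy $o(m)$ given the protected array. After replacing $\tau$ by $\tau^*$, that entropy is exactly $2p\,\mathbb E|V|$. Hence $\mathbb E|V|=o(m)$.

A table with both properties is evaluation at a state. To see this, let $\mathcal U_c$ be the family of subsets of $A$ that produce the answer $c$ when they are the preimage of $c$. For each ordered partition $(A_1,A_2,A_3)$ of $A$, with empty parts allowed, exactly one $c$ has $A_c\in\mathcal U_c$. Also $\emptyset\notin\mathcal U_c$.

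Thus, for $c\ne c'$, a set belongs to $\mathcal U_c$ exactly when its complement does not belong to $\mathcal U_{c'}$. Since there are three indices, the three families coincide. A minimal member is a singleton $\{a\}$, because splitting a larger one would give a partition with no member. No set omitting $a$ is a member, because it forms a partition together with $\{a\}$ and the remainder. So $f_i(\tau')=\tau'(d_i,a)$ for all $\tau'$.

After shrinking $G$ again, there are states $a_i$, depending only on the array $d$, such that every batch in $G$ satisfies
$$O_i=\tau_i(d_i,a_i)\quad\text{outside }o(m)\text{ positions}.\tag{7}$$

**Step 3: The states inherit the dependencies in C4.** Fix a pair $(\beta,\gamma)$ from C4. By (7), its score is, up to $o(m)$ errors, the array $\beta(a)$ restricted to the positions with query $1+\beta$. Replace $\tau$ by $\tau^*$. We get
$$\mathbb E_S\,H(\beta(a)_S\mid\gamma(d))=o(m),$$
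where $S$ contains each position independently with probability $p$. Summing over a uniform partition into $|T|$ parts gives $H(\beta(a)\mid\gamma(d))=o(m)$.

This argument applies on every dense subset of $G$. By F1, applied to each pair in turn, we may assume that the colors $\kappa_i$ are constant on $G$ and that
$$\text{the array }\gamma(d^\sigma)\text{ is a function of the array }\gamma(d)\tag{8}$$
for every $\sigma$ and every Boolean $\gamma$.

**Step 4: The dependencies are affine.** Fix $\sigma$. Discard the values of $u^1$ for which the conditional density of $G$ is less than half its overall density. The remaining set is dense.

By (8), the arrays $u^{\sigma,1}$, $u^{\sigma,2}$ and their sum are functions of $u^1$, $u^2$ and $u^1+u^2$, respectively. Let $B_1,B_2\subseteq\mathbb F_2^{2m}$ be the graphs of the first two functions on the values that occur. Then $2^{2m-o(m)}$ pairs in $B_1\times B_2$ have their sum in a set of size at most $2^m$. Two applications of Cauchy–Schwarz give $2^{3m-o(m)}$ additive quadruples in $B_1$.

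By Lemma A.2, a coset of a subgroup of size at most $2^m$ contains $2^{m-o(m)}$ points of $B_1$. These points have distinct first components, so the projection of the subgroup to the first component has a kernel of size $2^{o(m)}$. The coset is therefore covered by $2^{o(m)}$ translates of the graph of one linear map $L$. One translate contains $2^{m-o(m)}$ points of $B_1$. Because we discarded the rare values, we can shrink $G$ so that $u^{\sigma,1}+Lu^1$ is constant.

For $h\ge2$, (8) now shows that $u^{\sigma,h}+Lu^h$ is a function of $u^h$ and also a function of $u^1+u^h$. These two arrays have mutual information $o(m)$. By F4 and F1, we can make this sum constant too.

**Step 5: The linear maps copy coordinates.** Put $S_c=\{i:s_i=c\}$ and $S'_c=\{i:s^\sigma_i=c\}$. By (8), $S'_c$ is a function of $s$. Apply (8) also to $\gamma(d)=u^1\mathbf 1[s=c]$. Given $s$ and $u^1_{S_c}$, it determines $(Lu^1)_{S'_c}$. Therefore
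$$m-o(m)\le H(u^1\mid s)\le m-\mathbb E\operatorname{rank}L[S'_c,[m]\setminus S_c].$$
So $\mathbb E\rho(s)=o(m)$. Changing one entry of $s$ changes $\rho$ by at most 2, so F3 gives the same bound for uniform $s$.

Lemma A.4 yields a partial map $\pi_\sigma$ with $\operatorname{rank}(L-L_{\pi_\sigma})=o(m)$. Shrink $G$ so that each $(L-L_{\pi_\sigma})u^h$ is constant. After performing Steps 4 and 5 for every letter, we have on $G$
$$u^{\sigma,h}=L_{\pi_\sigma}u^h+\text{a constant array},\qquad\text{for all }\sigma,h.\tag{9}$$

**Step 6: Almost every required loop closes.** Fix a loop test $(\kappa,w)$ of length $\ell$. Form the graph of Section A.3 from the maps $\pi_\sigma$ and colors $\kappa_i$. By (7) and (9), the output bits on a fiber agree, outside $o(m)$ positions, with an affine function of the unprotected bits. Its rank is $|I|-\nu$ by (4).

Suppose $G$ has density $2^{-\delta}$ in this fiber. On $|I|-\nu$ linearly independent output coordinates, its image under the affine function has density at least $2^{-\delta}$. By Lemma A.3, the corresponding sign arrays have width at least $|I|-\nu-2\sqrt{m\delta}$. Including the other coordinates cannot lower the width, and the errors change it by $o(m)$.

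The entropy chain rule gives $\mathbb E\delta=o(m)$. Hence, by (2),
$$\mathbb E\Delta_{\kappa,w}\ge\mathbb E(|I|-\nu)-o(m).\tag{10}$$

Changing one query changes each of $|I|$ and $\nu$ by at most one. By F3, we may evaluate the right side for uniform independent queries. Then $\mathbb E|I|=\ell pm$.

Every cycle contains a position $i$ with color $\kappa$ and query $\tau^{(1)}$. If $w$ closes at $i$, the probability that $i$ has this query and lies on a cycle is $p^\ell$. If $w$ does not close at $i$, such a cycle has length at least $2\ell$. Its first $2\ell$ positions are predetermined and distinct, so the probability is at most $p^{2\ell}\le p^\ell/2$.

Let $m_0$ be the number of unsatisfied points. Each has a word in $C_{\kappa_i}$ that does not close. Summing (10) with the weights $\alpha_{\kappa,w}$ gives
$$\mathbb E\Psi\ge(\Gamma-1)m+\frac{m_0}{2\max_\kappa|C_\kappa|}-o(m).$$
By (6), $m_0=o(m)$. The system is nearly solvable. ∎

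## A.5 PROOF OF THEOREM 3.1

First let $n=0$, and suppose that the listing algorithm exists. Given a Turing machine, construct its loop system. Run the machine in parallel with the listing algorithm on all of $\mathcal P_1,\mathcal P_2,\dots$.

If the machine halts, Propositions 4.1 and 4.2(i) show that no number listed for any $\mathcal P_\Lambda$ exceeds $t_\Lambda$. If it does not halt, Propositions 4.1 and 4.2(ii) give a $\Lambda$ with $R_\infty(\mathcal P_\Lambda)>t_\Lambda$, so such a number eventually appears. This decides the halting problem, a contradiction.

For general $n$, modify a problem $\mathcal P$ to obtain $\mathcal P'$ as follows. Add one input at distance 2 from all the others, and give it label 1 and probability $1/2$ under every hypothesis. Its positions in the batch are visible, cannot be attacked, and are independent of $\theta$. Thus
$$mR_m(\mathcal P')=\mathbb E[m'R_{m'}(\mathcal P)],\qquad m'\sim\mathrm{Bin}(m,1/2),$$
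and $R_\infty(\mathcal P')=R_\infty(\mathcal P)/2$.

With probability $2^{-n}$, the training set contains only the new input, and the posterior equals the prior. So $R_\infty^{(n)}(\mathcal P')$ is $2^{-n-1}R_\infty(\mathcal P)$ plus finitely many contributions from other training sets. Each of those has computable upper bounds converging to it. Subtracting these from listed lower bounds for the total would list numbers with supremum $2^{-n-1}R_\infty(\mathcal P)$, which we have ruled out.

An algorithm as in item 1, or a decision procedure as in item 3, would produce such a list. A bound as in item 2 would give the algorithm in item 1 by exhaustive search. ∎

## A.6 PROOF OF THEOREM 3.2

Take the loop system with one letter, one color, and the single word $\sigma\sigma$. A transposition solves it on two points, so $R_2(\mathcal P_\Lambda)\le t_\Lambda$.

Suppose that no $\mathcal P_\Lambda$ has the claimed property for any $c>0$. Then there is a sequence of defenses satisfying (5) that adapt $o(m)$ bits. Running copies side by side preserves the risk and the number of bits per input, so we may assume $m\to\infty$.

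Section A.4 gives a dense $G$ and a partial map $\pi$ with $(1/2-o(1))m$ disjoint cycles of length two. Shrink $G$ so that the adapted index $j(z)$ is constant. Choose one position $i$ from each cycle, and consider the event
$$\tau_i=\tau^{(1)}\quad\text{and}\quad f_{j,i}(z_i)\ne1+\big((u^1_i+u^2_{\pi(i)}+k_i)\bmod2\big),$$
where $(k_i)$ is the constant array in (9) for $h=2$.

By (7) and (9), only $o(m)$ of these events occur at any batch in $G$. Under the uniform distribution on $Z^m$, they are independent. Each has probability at least $p/2$, because $u^2_{\pi(i)}$ is independent of $z_i$. Hoeffding's inequality gives $|G|\le2^{-\Omega(m)}|Z|^m$, contradicting density. ∎
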